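# Truthful Learning from Biased Agents: Tight Worst-Case Error over Independent Priors with Given Moments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A central system often needs the weighted average of local model parameters held by selfish agents whom it can neither audit nor pay. For independent uniform parameters with a common mean, Hao and Duan's PAID mechanism has at most 1/4 of the error of the "babbling equilibrium", which ignores all reports. We determine what Bayesian truthful mechanisms can guarantee without uniformity, keeping independent scalar parameters and quadratic losses.

For $N$ equally weighted agents with a common mean and variance, the best ratio valid for all priors is exactly $(3N-4)/(4N-4)$. We attain it with a SHrunken Average with Product Error (SHAPE) mechanism that knows only these two moments, and we prove a matching lower bound for mechanisms that know the whole prior. SHAPE requires commitment and may output a model outside the parameters' range. Both features are necessary in this setting: without either one, the worst-case ratio is 1. We also give the exact worst-case error for arbitrary weights and variances with a common mean.

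For equal weights and $N\to\infty$, we find the optimal error for each common prior with a density and finite variance. For two mirror-image camps of agents, a worst-case improvement over babbling survives in this limit exactly when a camp's bias is below its standard deviation.

**CCS CONCEPTS:** Theory of computation → Algorithmic mechanism design; Multi-agent learning.

**KEYWORDS:** Truthful learning, Biased agents, Lower bounds, Money burning.

## 1 INTRODUCTION

When branches of an organization share one global model, each branch wants that model to resemble its own and has a reason to exaggerate its update. Hao and Duan [6] model this conflict with quadratic losses and propose PArtial Information Disclosure (PAID), in which an agent only names an interval containing his parameter. They prove that PAID has at most 1/4 of the babbling error for uniform priors with a common mean. Their follow-up on human feedback [7] proves this guarantee under the same hypothesis. Both papers give an algorithm for other priors, but no corresponding ratio. This leaves our first question:

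- *Q1. What fraction of the babbling error can a truthful mechanism guarantee for every prior?*

In the cheap-talk literature, Alonso *et al.* [2] derive interval equilibria of the kind PAID uses, and Kawamura [12] shows that such communication becomes binary in a large population. These equilibria do not bound a system that can commit to its rule. In algorithmic game theory, Caragiannis *et al.* [3] and Huang *et al.* [11] study estimation with dominant-strategy truthfulness. We will see that this stronger requirement changes the answer.

In the delegation literature, Kováč and Mylovanov [14] and Goltsman *et al.* [5] use the variance of the decision as a form of money burning. He *et al.* [9] solve a prior-free version, and Carrasco *et al.* [4] study selling under moment conditions. These works screen a single agent. With several agents, Hartline and Roughgarden [8] and Kwiek [15] study individual penalties. In our problem the only available penalty is damage to a model that everyone shares. Hence our second question:

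- *Q2. Can one shared penalty discipline all agents cheaply enough to beat interval reporting?*

Our main results are as follows.

- *The exact worst-case error.* For a common mean and arbitrary weights and variances, we design SHAPE and prove a matching lower bound for every $N\ge2$ (Proposition 4.3 and Theorem 5.1). With equal weights and variances, the optimal ratio is $(3N-4)/(4N-4)$. Thus no mechanism extends the constant 1/4 to all priors, while 3/4 is achievable.
- *What any improvement requires.* With equal weights, means and variances, the worst-case ratio is 1 for systems without commitment, for in-range outputs, and for dominant strategies. It is also 1 for sums of terms that each involve at most half of the reports (Proposition 3.1 and Corollary 5.2).
- *Fixed priors and different means.* For equal weights and $N\to\infty$, we find the optimal error for each common prior with a density and finite variance (Theorem 5.3). For some priors the optimal ratio is near 0 while PAID's is near 1. For two mirror-image camps whose means are $\pm\beta$ standard deviations, the worst limiting ratio is $1-(1-\beta^2)_+^2/4$ (Theorem 6.1).

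We borrow several ideas. Noise as a currency comes from [5, 14], and a quadratic price for linear influence is the principle of quadratic voting [16]. Using one punishment for many incentive constraints goes back to Abreu *et al.* [1] in repeated games. Inverse hazard rates enter our proofs much as in [8]. To our knowledge, the exact bounds above are new.

Section 2 gives the model and Section 3 examines the benchmarks. Section 4 designs SHAPE, and Section 5 proves it optimal in the worst case and treats fixed priors. Section 6 gives two extensions and Section 7 concludes. The appendices contain the proofs.

## 2 SYSTEM MODEL & PROBLEM OVERVIEW

### 2.1 System Model

We use the model of [6]. There are $N\ge2$ agents with weights $w_i>0$ summing to 1. Agent $i$ privately knows $\theta_i\in\mathbb R$. The parameters are independent, with means $\mu_i$ and variances $\sigma_i^2\in(0,\infty)$. We choose the origin so that $\sum_iw_i\mu_i=0$. A *common mean* therefore means that every $\mu_i=0$.

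Given reports $m_1,\dots,m_N$ and an independent random seed $\xi$, a mechanism deploys $y(m_1,\dots,m_N,\xi)\in\mathbb R$. Agent $i$ loses $(\theta_i-y)^2$. The system's mean square error (MSE) is

$$L=\mathbb E\Big(\sum_iw_i\theta_i-y\Big)^2 .$$

We write $\|\cdot\|$ for the $L^2$ norm, $\mathbb E[W;A]$ for $\mathbb E[W\mathbf 1_A]$, and $x_+$ for $\max(x,0)$.

### 2.2 Bayesian Game Formulation

We consider mechanisms with finite MSE. Let $q_i(m)$ and $s_i(m)$ be the expectations of $y$ and $y^2$ when agent $i$ reports $m$ and the others report their parameters. A mechanism is *truthful* if, for each $i$,

$$2\theta q_i(\theta)-s_i(\theta)\ \ge\ 2\theta q_i(m)-s_i(m)\tag{1}$$

for all $\theta,m$ in a set $\Theta_i$ of prior probability one on which $s_i$ is finite. Our constructions satisfy (1) for all real $\theta$ and $m$. By the revelation principle, our lower bounds cover every Bayesian equilibrium of every payment-free protocol, including interactive and mediated ones.

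We will examine three restrictions.

- *In-range.* The output lies in the smallest closed interval containing all the priors' supports.
- *Dominant-strategy truthful.* Inequality (1) holds for each fixed profile of the others' reports, with expectations over $\xi$ only.
- *Order $k$.* The output is a sum of square-integrable terms, each depending on $\xi$ and at most $k$ reports. Order $N$ is no restriction.

## 3 TWO BENCHMARK SCHEMES: BABBLING EQUILIBRIUM AND PAID

The babbling equilibrium deploys $y=0$, with MSE

$$L_1=\sum_iw_i^2\sigma_i^2 .$$

PAID deploys $y=\sum_iw_i\mathbb E[\theta_i\mid\theta_i\in I_i]$, where $I_i$ is the reported cell of a partition designed to make honest reports optimal. It is deterministic, in-range and of order 1. For equal weights and a common uniform prior, its MSE is $\frac{N-1}{4N-1}L_1$ [6]. This advantage can disappear for other priors.

**Proposition 3.1.** *Fix the weights, the variances and $\delta>0$. There are priors with these variances, symmetric about 0, with densities and bounded supports, for which every truthful mechanism that is in-range or dominant-strategy truthful has*

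$$L\ \ge\ \sum_i\min(w_i,1-w_i)^2\sigma_i^2-\delta .$$

*If every $w_i\le1/2$, the right side is $L_1-\delta$.*

This covers PAID and the weighted median. It also covers every system without commitment, because such a system deploys a conditional expectation of $\sum_iw_i\theta_i$, which is in-range. We therefore need a mechanism of a different kind.

## 4 OUR NEW MECHANISM DESIGN: SHAPE

### 4.1 Introduction of Our SHAPE Mechanism

The system can deter exaggeration by adding noise whose variance grows with a report. If it adds a separate noise for each agent, it pays the sum of their variances. By multiplying the agents' noise factors, it can pay only the largest. For $t\in[0,\infty)^N$ and $1\le k\le N$, define

$$T_k(t)=\max\Big\{\max_it_i,\ \frac1k\sum_it_i\Big\},$$

so that $T_N(t)=\max_it_i$.

**Lemma 4.1.** *Let $g_i(\theta_i)$ be square-integrable with mean zero. Let $p_i\ge0$ have $t_i=\mathbb Ep_i(\theta_i)<\infty$, with $p_i\equiv0$ if $t_i=0$. Suppose that, for every $\theta$, the report $m=\theta$ minimizes $(\theta-g_i(m))^2+p_i(m)$.*

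*There are numbers $c_S\ge0$, indexed by the nonempty sets of at most $k$ agents, with*

$$\sum_{S\ni i}c_S=t_i,\qquad\sum_Sc_S=T_k(t).\tag{2}$$

*With independent fair signs $\zeta_S$, the mechanism*

$$y=\sum_ig_i(m_i)+\sum_{S:\,c_S>0}\zeta_S\Big(c_S\prod_{i\in S}\frac{p_i(m_i)}{t_i}\Big)^{1/2}$$

*is truthful, has order $k$, and has MSE*

$$\sum_i\mathbb E\big(w_i(\theta_i-\mu_i)-g_i(\theta_i)\big)^2+T_k(t).$$

For linear $g_i$ and quadratic $p_i$, the construction uses only two moments of each prior.

**Definition 4.2 (SHAPE).** Assume a common mean, and fix an order $k$.

- Step 1: The system chooses $a\in[0,1]^N$, sets $t_i(a)=a_i(1-a_i)\sigma_i^2$, and chooses $c_S$ satisfying (2).
- Step 2: Each agent reports a real number $m_i$.
- Step 3: The system draws independent fair signs $\zeta_S$ and deploys

$$y=\sum_ia_im_i+\sum_S\zeta_S\sqrt{c_S}\prod_{i\in S}\frac{m_i}{\sigma_i}.$$

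### 4.2 Optimization of Our SHAPE Mechanism

**Proposition 4.3.** *SHAPE is truthful for all independent priors with mean zero and variances $\sigma_i^2$. With the best choice of $a$, its MSE under every such prior equals*

$$V_k=\min_{a\in[0,1]^N}\Big\{\sum_i(w_i-a_i)^2\sigma_i^2+T_k(t(a))\Big\}.\tag{3}$$

The first term is the cost of responding too little to the reports. The second is the cost of the noise that keeps them honest.

**Corollary 4.4.** *Let $w_i=1/N$ and $\sigma_i=\sigma$. Then $V_1=L_1$, and*

$$\frac{V_k}{L_1}=1-\frac{(2k-N)_+^2}{4k(k-1)},\qquad 2\le k\le N.\tag{4}$$

*For $k=N$, an optimal SHAPE mechanism is*

$$y=a\sum_im_i+\zeta\,\sigma\sqrt{a(1-a)}\prod_i\frac{m_i}{\sigma},\qquad a=\frac1{2(N-1)}.\tag{5}$$

For large $N$, rule (5) is about half the average plus a multiple of the product. When $N\ge3$, we may fix $\zeta=1$ and obtain a deterministic rule. Indeed, even after conditioning on one report, every cross term involving the product contains an independent mean-zero factor, so no expected loss changes.

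## 5 SHAPE PERFORMANCE ANALYSIS AND COMPARISON WITH ALL TRUTHFUL MECHANISMS

### 5.1 A Matching Lower Bound

Our main result shows that knowing the entire prior does not improve on SHAPE in the worst case.

**Theorem 5.1.** *Fix $N\ge2$, the weights, the variances and $\delta>0$. There are priors with these variances and with symmetric unimodal densities of bounded support, centered at 0 and identical up to scale, with the following property. For every $1\le k\le N$, every truthful mechanism of order $k$ has $L\ge V_k-\delta$. In particular, every truthful mechanism has $L\ge V_N-\delta$.*

Under these priors, nearly all variance comes from rare "active" parameters with density proportional to $|\theta|^{-3}$. Accuracy is then decided on profiles with one active agent. The power law ensures that no response to that agent is cheaper to make truthful than a linear one, up to a vanishing error. Penalties can be shared only on profiles with several active agents, which produces the term $T_k$.

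Proposition 4.3, Corollary 4.4 and Theorem 5.1 together give the following.

**Corollary 5.2.** *With equal weights and a common mean and variance, the supremum over priors of the best truthful ratio $L/L_1$ is*

$$\frac{3N-4}{4N-4}.$$

*For mechanisms of order $k$, it is $V_k/L_1$, which is below 1 exactly when $k>N/2$.*

**Table 1: Ratios $L/L_1$ for equal weights, means and variances**

| | $N=2$ | $N=3$ | $N=4$ | $N\to\infty$ |
|---|---|---|---|---|
| PAID, uniform prior [6] | 1/7 | 2/11 | 1/5 | 1/4 |
| PAID, worst case over priors | 1 | 1 | 1 | 1 |
| SHAPE, every prior | 1/2 | 5/8 | 2/3 | 3/4 |
| Best truthful mechanism, worst case over priors | 1/2 | 5/8 | 2/3 | 3/4 |

### 5.2 Performance Comparison for a Fixed Distribution

PAID is better than SHAPE for the uniform prior. A system that knows the prior can, however, choose nonlinear functions in Lemma 4.1. We show that this is asymptotically optimal.

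Let $X$ have a density, mean $\mu$ and finite variance $\sigma^2$. An *$X$-population* has weights $1/N$ and each $\theta_i$ distributed as $e_iX$, for known signs $e_i$ with $\mu\sum_ie_i=0$. This includes any common centered prior, as well as two equal mirror-image camps. Let $L^*_N$ be the infimum MSE of truthful mechanisms, and define

$$\Phi(X)=\mathbb EX^2-\sup_Q\mathbb E\big[2Q(X)-Q'(X)^2\big].\tag{6}$$

Here $Q$ ranges over Lipschitz convex functions on $\mathbb R$ with $Q(0)=0$, and $Q'$ is the right derivative.

**Theorem 5.3.** *Along any sequence of $X$-populations with $N\to\infty$, we have $NL_N^*\to\Phi(X)$. Every sequence of truthful PAID mechanisms has*

$$\liminf NL\ge\mathbb E\operatorname{Var}(X\mid\operatorname{sgn}X).$$

The function $Q'$ is an agent's influence, and $2(xQ'-Q)$ is the noise he must cause to obtain it. A vote on the sign requires no such noise. For symmetric priors, we can say exactly when paying for more is worthwhile.

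**Corollary 5.4.** *(i) For symmetric $X$, the sign-vote value is optimal, meaning $\Phi(X)=\operatorname{Var}|X|$, if and only if*

$$\mathbb E(|X|-u)_+\le\mathbb E|X|\cdot\Pr(|X|>u)\quad\text{for all }u\ge0 .$$

*(ii) For every $\delta>0$, some symmetric $X$ with a density and bounded support has $\lim L_N^*/L_1\le\delta$, while every sequence of truthful PAID mechanisms has $\liminf L/L_1\ge1-\delta$.*

The uniform prior satisfies the condition in (i). This explains why the benefit of shared noise is absent, to leading order, in the case analyzed in [6].

## 6 EXTENSIONS TO DIFFERENT MEANS AND ERRONEOUS BELIEF

We now let two camps disagree on average. The magnitude of a report is penalized, so a large bias makes even an ordinary report expensive.

**Theorem 6.1.** *Fix $\mu\ge0$ and $\sigma>0$, and let $\beta=\mu/\sigma$. Over all $X$ with a density, mean $\mu$ and variance $\sigma^2$, allowing unbounded support,*

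$$\sup_X\ \lim_{N\to\infty}\frac{L_N^*}{L_1}=1-\frac{(1-\beta^2)_+^2}{4}.$$

*Mechanisms that use only the agents' means and variance attain this limiting ratio for every such $X$.*

Thus the guarantee weakens from 3/4 to 1 as the bias grows from zero to one standard deviation.

SHAPE is unaffected by errors about the shape of the priors. An error in the variance has a second-order effect in the following sense.

**Proposition 6.2.** *Let the weights be equal and the means zero. Suppose the system runs (5), while the agents know that their common variance is $\rho^2\sigma^2$, with $\rho>0$. There is a Bayesian equilibrium whose MSE, divided by the true babbling error, is at most*

$$\frac{3N-4}{4N-4}+\frac{N}{4N-4}\Big(1-\frac1\rho\Big)^2 .$$

## 7 CONCLUSION

For independent scalar parameters with a common mean and given variances, we determined the worst-case error of payment-free truthful averaging. With equal weights and variances, it is $(3N-4)/(4N-4)$ of the babbling error. We also found the large-population optimum for a fixed prior and the bias threshold for two mirror-image camps.

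SHAPE has practical limitations. Its product term can take values exponentially large in $N$, and we prove that honesty is an equilibrium without claiming uniqueness. Our lower bounds show that, in the equal-weight, equal-moment case, any worst-case improvement over babbling needs out-of-range outputs and interactions among a majority of the reports.

## A PROOF OF PROPOSITION 3.1

For $H>1$, let $Z$ have density $f(z)=c|z|^{-3}$ on $1\le|z|\le H$, where $c=(1-H^{-2})^{-1}$. Put $v=\mathbb EZ^2=2c\ln H$.

**Lemma A.1.** *If $U$ is finite and convex on $(-H,H)$, $U(0)\le0$, and $U'(Z)$ is integrable, then*

$$\mathbb EU(Z)\le\tfrac12\mathbb E[ZU'(Z)]+\mathbb E|U'(Z)|.$$

*Proof.* Convexity and $U(0)\le0$ give $U(\operatorname{sgn}Z)\le|U'(Z)|$ almost surely. For $1<z<H$, we have $\Pr(Z>z)\le zf(z)/2$ and $U'(z)-U'(-z)\ge0$. By Fubini's theorem,

$$\mathbb E[U(Z)-U(\operatorname{sgn}Z)]=\int_1^H\big(U'(z)-U'(-z)\big)\Pr(Z>z)\,dz\le\tfrac12\mathbb E[ZU'(Z)].$$

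Adding the two bounds proves the lemma. □

**The hard priors.** Independently for each $i$, with probability $\varepsilon$ let $X_i$ be a copy of $Z$, and call agent $i$ *active*. Otherwise let $X_i$ be uniform on $(-\eta,\eta)$, where $\eta\le1$. Set

$$\theta_i=b_iX_i,\qquad b_i^2=\frac{\sigma_i^2}{\varepsilon v+(1-\varepsilon)\eta^2/3}.$$

These priors have the required means and variances. We use two families.

- Family I has $\eta=1$ and $\varepsilon=(\ln H)^{-1/2}$. Its densities are unimodal for large $H$.
- Family II has $\eta=\varepsilon=H^{-3}$.

Here and in Appendix D, $o(1)$ refers to $H\to\infty$ with $N$, the weights and the variances fixed. It is uniform over the mechanisms considered. In both families $\varepsilon\to0$ and $\eta^2/(\varepsilon v)\to0$, so

$$b_i^2\varepsilon\le\sigma_i^2/v=o(1),\qquad\mathbb E[\theta_i^2;\ i\text{ inactive}]=o(1).\tag{7}$$

Our lower bounds are at most $L_1$, so we may assume $L\le L_1$. Then $\|y\|\le2\sqrt{L_1}$. Let $K$ count the active agents, and define

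$$R=\mathbb E[y^2;K\ge2],\qquad R_i=\mathbb E[y^2;K\ge2,\ i\text{ active}].$$

**Lemma A.2.** *In either family, every truthful mechanism with $L\le L_1$ admits $a\in[0,1]^N$ and $u_i\ge0$ such that*

$$L\ge\sum_i(w_i-a_i)^2\sigma_i^2+\sum_iu_i+R-o(1),\tag{8}$$

$$u_i+R_i\ge t_i(a)-o(1).\tag{9}$$

*For a dominant-strategy truthful mechanism, (9) also holds without $R_i$.*

*Proof.* Let $A_i$ be the event that $i$ is the only active agent. Define

$$x_i=\frac{\mathbb E[\theta_iy;A_i]}{\sigma_i^2},\qquad u_i=\mathbb E[y^2;A_i]-x_i^2\sigma_i^2 .$$

Cauchy–Schwarz gives $u_i\ge0$. Let $a_i$ be the point of $[0,1]$ nearest to $x_i$.

By independence, $\mathbb E[\theta_i^2;\text{ some }j\ne i\text{ active}]\le N\varepsilon\sigma_i^2$. Together with (7) and Cauchy–Schwarz, this shows that both $\mathbb E[\theta_iy]$ and $\mathbb E[\theta_iy;\ i\text{ active}]$ equal $x_i\sigma_i^2+o(1)$. The events $A_1,\dots,A_N,\{K\ge2\}$ are disjoint, so

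$$L=L_1-2\sum_iw_i\mathbb E[\theta_iy]+\mathbb Ey^2\ge\sum_i(w_i-x_i)^2\sigma_i^2+\sum_iu_i+R-o(1).$$

Since $|w_i-x_i|\ge|w_i-a_i|$, this proves (8).

Next let $U(\theta)=\sup_{m\in\Theta_i}\{2\theta q_i(m)-s_i(m)\}$. This function is convex, and $U(0)\le0$. By (1), at each $\theta\in\Theta_i$ it equals $2\theta q_i(\theta)-s_i(\theta)$ and has subgradient $2q_i(\theta)$. It is therefore finite on $(-b_iH,b_iH)$, and $U'(\theta_i)=2q_i(\theta_i)$ almost surely. Apply Lemma A.1 to $z\mapsto U(b_iz)$ and multiply by $\varepsilon$. We obtain

$$\mathbb E[2\theta_iy-y^2;\ i\text{ active}]\le\mathbb E[\theta_iy;\ i\text{ active}]+2b_i\mathbb E[|y|;\ i\text{ active}].$$

The last term is at most $2b_i\sqrt\varepsilon\,\|y\|=o(1)$. Hence

$$x_i^2\sigma_i^2+u_i+R_i=\mathbb E[y^2;\ i\text{ active}]\ge x_i\sigma_i^2-o(1).$$

This is (9) when $x_i\in[0,1]$. Otherwise $t_i(a)=0$, and (9) is immediate.

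Under dominant-strategy truthfulness, (1) still holds when the expectations defining $q_i,s_i$ are restricted to the event that all other agents are inactive. The same argument then applies with $A_i$ in place of $\{i\text{ active}\}$, which removes $R_i$. □

To prove the proposition, use Family II. An in-range mechanism has $|y|\le H\max_ib_i$, and $\Pr(K\ge2)\le N^2\varepsilon^2$. By (7),

$$R_i\le R\le N^2H^2\varepsilon\max_j\sigma_j^2/v=o(1).$$

Thus $u_i\ge t_i(a)-o(1)$ for both kinds of mechanism. Substitute this into (8) and use

$$(w_i-a_i)^2+a_i(1-a_i)=(1-a_i)w_i^2+a_i(1-w_i)^2\ge\min(w_i,1-w_i)^2 .$$

Taking $H$ large completes the proof. □

## B PROOF OF LEMMA 4.1

We obtain (2) by McNaughton's wrap-around rule [17]. Put $T=T_k(t)$. If $T=0$, take all $c_S=0$. Otherwise, place half-open arcs of lengths $t_1,\dots,t_N$ consecutively around a circle of circumference $T$. No arc overlaps itself, because $t_i\le T$. Since $T\le\sum_it_i\le kT$, every point is covered by between 1 and $k$ arcs. Let $c_S$ be the length covered by exactly the arcs in $S$. Then (2) holds.

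The signs eliminate all cross terms involving noise. Also, each other agent's factor $p_j(\theta_j)/t_j$ has mean 1. An agent $i$ with parameter $\theta$ and report $m$ therefore has expected loss

$$(\theta-g_i(m))^2+p_i(m)+\sum_{j\ne i}\mathbb Eg_j(\theta_j)^2+\sum_{S\not\ni i}c_S .$$

This is minimized at $m=\theta$. Under honest reports, the noise has second moment $\sum_Sc_S=T$. The MSE formula follows from independence and $\sum_iw_i\theta_i=\sum_iw_i(\theta_i-\mu_i)$. □

## C PROOFS OF PROPOSITION 4.3 AND COROLLARY 4.4

Take $g_i(m)=a_im$ and $p_i(m)=a_i(1-a_i)m^2$. Then

$$(\theta-g_i(m))^2+p_i(m)=a_i(m-\theta)^2+(1-a_i)\theta^2,$$

so Lemma 4.1 applies. At each report profile, its output has the same law as SHAPE's, because the fair signs absorb the signs of the products. Minimizing the MSE over $a$ gives (3).

For equal weights and variances, $T_k(t)\ge\sum_it_i/k$, with equality when the $t_i$ are equal. Therefore

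$$V_k=N\sigma^2\min_{a\in[0,1]}\Big\{\frac1{N^2}-\frac{2k-N}{Nk}\,a+\frac{k-1}{k}\,a^2\Big\}.$$

For $k=1$, the choice $a=0$ is optimal. For $k\ge2$, the minimizer is $a=(2k-N)_+/(2N(k-1))$, which gives (4). For $k=N$, we can put all the mass in (2) on the set of all agents, which gives (5). □

## D PROOF OF THEOREM 5.1

Use Family I, and let $y$ be truthful of order $k$ with $L\le L_1$. The Hoeffding decomposition [10], applied conditionally on $\xi$, writes $y$ as an orthogonal sum of functions $y_S$ of $\xi$ and $(\theta_i)_{i\in S}$. Order $k$ implies $y_S=0$ for $|S|>k$. Orthogonality gives $\|y_S\|\le\|y\|$.

If $K>k$ and $|S|\le k$, then some agent outside $S$ is active. That event is independent of $y_S$ and has probability at most $N\varepsilon$. Hence

$$\|y\mathbf 1_{K>k}\|\le2^N\sqrt{N\varepsilon}\,\|y\|=o(1).$$

It follows that

$$\sum_iR_i=\mathbb E[Ky^2;K\ge2]\le kR+N\,\mathbb E[y^2;K>k]=kR+o(1).$$

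We also have $R_i\le R$ and $u_i\ge0$. By (9),

$$\sum_iu_i+R\ \ge\ \max\Big\{\max_i(u_i+R_i),\ \frac1k\sum_i(u_i+R_i)\Big\}-o(1)\ \ge\ T_k(t(a))-o(1).$$

Now (8) gives $L\ge V_k-o(1)$. One sufficiently large $H$ works for all $k\le N$. □

## E PROOF OF THEOREM 5.3

**Step 1: Upper bound.** Fix $Q$ admissible in (6) and $\Lambda>\sup|Q'|$. By convexity, $\tau(m)=2(mQ'(m)-Q(m))\ge0$. Define

$$g(m)=\frac{Q'(m)-\mathbb EQ'(X)}N,\qquad p(m)=\frac{\tau(m)}N+\frac{4\Lambda^2}{N^2}-g(m)^2>0 .$$

Up to terms independent of $m$, the loss $(\theta-g(m))^2+p(m)$ equals $-\frac2N[Q(m)+Q'(m)(\theta-m)]$. Convexity shows that $m=\theta$ minimizes it. Apply Lemma 4.1 with $k=N$, $g_i(m)=e_ig(e_im)$ and $p_i(m)=p(e_im)$. Then

$$NL=\operatorname{Var}(X-Q'(X))+\mathbb E\tau(X)+O(1/N)\le\mathbb EX^2-\mathbb E[2Q(X)-Q'(X)^2]+O(1/N).$$

Thus $\limsup NL_N^*\le\Phi(X)$.

**Step 2: Reduction to one agent.** Take any sequence of truthful mechanisms. Pass to a subsequence on which $NL$ tends to its lower limit $\ell$, which we may assume finite. Then $\|y\|^2=O(1/N)$. Write

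$$y=y_0+\sum_ih_i(\theta_i)+r,\qquad y_0=\mathbb Ey,\quad h_i=q_i-y_0 .$$

We have $\mathbb E[r\mid\theta_i]=0$ for every $i$. By orthogonality, each of $y_0^2$, $\sum_i\|h_i\|^2$ and $\|r\|^2$ is $O(1/N)$, and

$$L=y_0^2+\sum_i\mathbb E\Big(\frac{\theta_i-\mu_i}N-h_i(\theta_i)\Big)^2+\|r\|^2.\tag{10}$$

Let $r_{ij}=\mathbb E[r\mid\theta_i,\theta_j]$ for $i\ne j$. These projections are orthogonal over unordered pairs, so $\sum_{i<j}\|r_{ij}\|^2\le\|r\|^2$. With $C_i=y_0^2+\sum_{j\ne i}\|h_j\|^2$, expanding $y^2$ gives

$$s_i(\theta_i)=C_i+\mathbb E[r^2\mid\theta_i]+d_i,\qquad d_i=2y_0h_i+h_i^2+2\sum_{j\ne i}\mathbb E[r_{ij}h_j\mid\theta_i].$$

Put $B=(\sum_i\|h_i\|^2)^{1/2}$. By Cauchy–Schwarz,

$$\sum_i\mathbb E|d_i|\le2|y_0|\sqrt N\,B+B^2+2\sqrt{2N}\,B\|r\|=O(N^{-1/2}).\tag{11}$$

Define

$$G_N(x)=\mu+\sum_ie_ih_i(e_ix),\qquad\tau_N(x)=\sum_i\big(s_i(e_ix)-C_i\big).$$

Summing (1) over the agents gives

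$$2xG_N(x)-\tau_N(x)\ge2xG_N(m)-\tau_N(m)\tag{12}$$

for all $x,m$ in a set of $X$-probability one. By (11), $\tau_N(X)$ is within $O(N^{-1/2})$ in $L^1$ of a nonnegative variable with mean $N\|r\|^2$. Using (10) and $(\sum_iz_i)^2\le N\sum_iz_i^2$, we obtain

$$\mathbb E\big[(X-G_N(X))^2+\tau_N(X)_+\big]\le NL+o(1),\qquad\mathbb E(-\tau_N(X))_+\to0.\tag{13}$$

**Step 3: Passing to the limit.** Komlós's theorem [13] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely to an integrable limit, as do those of every further subsequence. Apply it to $G_N(X)$ and then to $\tau_N(X)$, and call the limits $G(X)$ and $\tau(X)$.

Inequality (12) is preserved by averages and pointwise limits. It therefore holds for $(G,\tau)$ on a set $\Theta$ of probability one. By (13), convexity and Fatou's lemma, we may take $\tau\ge0$ on $\Theta$, and

$$\mathbb E\big[(X-G(X))^2+\tau(X)\big]\le\ell.\tag{14}$$

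For $\Lambda$ large enough that the following set is nonempty, let

$$Q_\Lambda(x)=\sup\{xG(m)-\tau(m)/2:\ m\in\Theta,\ |G(m)|\le\Lambda\}.$$

This function is convex and $\Lambda$-Lipschitz, and $Q_\Lambda(0)\le0$. At any $x\in\Theta$ with $|G(x)|\le\Lambda$, it equals $xG(x)-\tau(x)/2$ and has subgradient $G(x)$. Since $X$ has a density, $|Q_\Lambda'(X)|\le|G(X)|$ almost surely. Monotone convergence gives $\mathbb EQ_\Lambda(X)\to\mathbb E[XG(X)-\tau(X)/2]$.

The function $Q_\Lambda-Q_\Lambda(0)\ge Q_\Lambda$ is admissible in (6). The supremum there is thus at least $\mathbb E[2XG(X)-\tau(X)-G(X)^2]$. By (14), $\Phi(X)\le\ell$.

**Step 4: PAID.** PAID is a deterministic sum of one-agent terms, so $r=0$. Then (11) gives $\tau_N(X)\to0$ in $L^1$, and hence $\tau(X)=0$ almost surely. The limit of (12) becomes $x(G(x)-G(m))\ge0$. Exchanging $x$ and $m$ shows that $G$ is almost surely constant on each side of 0. Thus (14) gives $\ell\ge\mathbb E\operatorname{Var}(X\mid\operatorname{sgn}X)$. □

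## F PROOF OF COROLLARY 5.4

(i) Put $\bar x=\mathbb E|X|$. The function $Q(x)=\bar x|x|$ gives the value $\bar x^2$ in the supremum in (6). Replacing any $Q$ by its even part cannot lower its value, so it suffices to consider even $Q$. Each has the form $Q(x)=\int(|x|-u)_+\,d\nu(u)$ for a finite positive measure $\nu$ on $[0,\infty)$.

The stated condition then gives $\mathbb EQ(X)\le\bar x\,\mathbb E|Q'(X)|$, so the supremum is $\bar x^2$. If the condition fails at $u$, then $Q(x)=\bar x|x|+\alpha(|x|-u)_+$ has value

$$\bar x^2+2\alpha\big[\mathbb E(|X|-u)_+-\bar x\Pr(|X|>u)\big]-\alpha^2\Pr(|X|>u).$$

This exceeds $\bar x^2$ for small $\alpha>0$.

(ii) Fix integers $J\ge1$ and $M\ge5$. Choose a level $j\in\{1,\dots,J\}$ with probability $\kappa M^{-2j}$, where $\kappa\le M^2$ normalizes the probabilities. Given $j$, draw $|X|$ uniformly from $(M^j,M^j+1)$, and attach a fair sign. Then

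$$\kappa J\le\sigma^2\le\kappa J(1+1/M)^2,\qquad(\mathbb E|X|)^2\le(4\kappa/M)^2\le16\sigma^2/J .$$

By Theorem 5.3, PAID's lower limiting ratio is at least $1-16/J$.

Put $z_0=0$, $z_j=M^j+1$ for $0<j<J$, and $z_J=\infty$. Let $Q$ be even, with $Q(0)=0$ and slope $M^j$ on $(z_{j-1},z_j)$. At level $j$, we have $|Q'(X)|=M^j$ and $Q(X)\ge M^{2j}(1-2/M)$. Therefore

$$\frac{\Phi(X)}{\sigma^2}\le1-\frac{1-4/M}{(1+1/M)^2}.$$

Taking $J$ and $M$ large proves the claim. □

## G PROOF OF THEOREM 6.1

Let $\lambda=(1-\beta^2)_+/2$. We must show that the worst limiting ratio is $1-\lambda^2$.

For the upper bound, put $a=\lambda/N$ and

$$g_i(m)=a(m-\mu_i),\qquad p_i(m)=a(1-a)\Big(m-\mu_i+\frac{\mu_i}{1-a}\Big)^2 .$$

Up to terms independent of $m$, the loss $(\theta-g_i(m))^2+p_i(m)$ equals $a(m-\theta)^2$. Moreover, $t_i=a(1-a)\sigma^2+a\mu^2/(1-a)$ depends only on the moments. Lemma 4.1 with $k=N$ gives

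$$NL\to(1-\lambda)^2\sigma^2+\lambda(\sigma^2+\mu^2)=(1-\lambda^2)\sigma^2 .$$

For the lower bound, we use Theorem 5.3 in three cases.

i) Suppose $\beta=0$. For $Z$ as in Appendix A, Lemma A.1 gives

$$\mathbb E[2Q(Z)-Q'(Z)^2]\le\mathbb E\big[(|Z|+2)|Q'(Z)|-Q'(Z)^2\big]\le\mathbb E(|Z|/2+1)^2\le(\sqrt v/2+1)^2 .$$

Thus $\Phi(Z)/v\ge3/4-o(1)$ as $H\to\infty$. Rescaling $Z$ to variance $\sigma^2$ preserves this ratio.

ii) Suppose $0<\beta<1$. Put $b=(1-\lambda)\mu$, and let $\Pr(X>x)=(1+\lambda x/b)^{-1/\lambda}$ for $x\ge0$. This generalized Pareto law has mean $\mu$ and variance $\mu^2/(1-2\lambda)=\sigma^2$. Its tail probability divided by its density is $b+\lambda x$. Fubini's theorem therefore gives $\mathbb EQ(X)=\mathbb E[(b+\lambda X)Q'(X)]$. The supremum in (6) is at most $\mathbb E(b+\lambda X)^2=\mu^2+\lambda^2\sigma^2$, so $\Phi(X)\ge(1-\lambda^2)\sigma^2$.

iii) Suppose $\beta\ge1$. Let $X$ be $\mu-\sigma$ plus an exponential variable of mean $\sigma$. Convexity gives $Q(\mu-\sigma)\le(\mu-\sigma)\mathbb EQ'(X)$, so

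$$\mathbb EQ(X)=Q(\mu-\sigma)+\sigma\mathbb EQ'(X)\le\mu\,\mathbb EQ'(X).$$

The supremum in (6) is at most $\mu^2$, and $\Phi(X)\ge\sigma^2$. □

## H PROOF OF PROPOSITION 6.2

Suppose the other agents report $\gamma\theta_j$, with $\gamma>0$. Up to a constant, an agent's expected loss is

$$(\theta-am)^2+a(1-a)(\gamma\rho)^{2N-2}m^2 .$$

His best response is $m=\gamma\theta$ whenever

$$\gamma\big[a+(1-a)(\gamma\rho)^{2N-2}\big]=1.\tag{15}$$

The left side equals $1/\rho$ at $\gamma=1/\rho$, and $a+(1-a)\rho^{2N-2}$ at $\gamma=1$. These values bracket 1, so (15) has a solution between $1$ and $1/\rho$.

By (15), the noise in this equilibrium has second moment $\sigma^2a(1-a)(\gamma\rho)^{2N}=\rho^2\sigma^2a\gamma(1-a\gamma)$. Dividing the MSE by $\rho^2\sigma^2/N$ gives

$$(1-Na\gamma)^2+Na\gamma(1-a\gamma)=\frac{3N-4}{4N-4}+\frac N{4N-4}(1-\gamma)^2 .$$

Since $|1-\gamma|\le|1-1/\rho|$, the bound follows. □
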